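# Extremum Encoding Is Within a Constant Number of Bits of Optimal for One-Way Gaussian Time-Delay Estimation with Unknown Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Two distant sensors observe correlated white complex Gaussian signals with an unknown relative delay and phase, and one sends a single message to the other. Weiss, Kochman and Wornell proposed sending the index of the sample of largest magnitude. We prove that, at any fixed finite signal-to-noise ratio (SNR) and fixed target error probability, no scheme saves more than a constant number of bits over theirs, however large the delay spread or the observation window. The same constant works for white $p$-dimensional signals related by an unknown unitary matrix, for every $p$.

This identifies the cost of noncoherence. With $M$ possible delays, an unknown phase costs $\frac{1}{2\,\mathsf{SNR}}\log_2\log M+O(1)$ extra bits. As $p$ passes the scale $\log M$, the leading term grows from $\rho^{-2}\log_2M$ to $\rho^{-4}\log_2M$, where $\rho$ is the magnitude of the correlation. The converse rests on a dimension-free Gaussian isoperimetric inequality for phase-invariant sets, in which round cylinders replace half-spaces.

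**Index Terms:** Time-delay estimation, distributed estimation, converse bounds, noncoherent processing, Gaussian isoperimetry.

## 1. Introduction

When the sensors of a localization system share a narrow link, the cost of time-delay estimation (TDE) is measured in bits. Extremum encoding spends these bits on the location of one unusually large sample. It was developed for correlation estimation and testing [4, 5], brought to TDE in [2, 3], and later applied to detection [6, 7].

The baseband version [1] faces an additional unknown, the phase between the sensors, and handles it by using magnitudes only. Its error bound guarantees reliable estimation among $M$ delays with about $(2-\rho^2)\rho^{-2}\log_2M$ bits. That analysis concerns one scheme. It leaves open how many bits are necessary, and whether anything is lost by discarding the phases.

Converses for related problems come from strong data processing and hypercontractivity [8, 9]. The sharp tool of this kind is Borell's theorem [10], which says that half-spaces are the sets most stable under Gaussian noise. These tools give the leading term $\rho^{-2}\log_2M$, for which we claim no novelty. However, they apply equally when the phase is known, so they cannot detect the cost of not knowing it.

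A noncoherent decoder effectively uses phase-invariant decision regions, and a half-space is not such a region. Gaussian isoperimetry and noise stability have been studied under the weaker symmetry $E=-E$ [11–13]. There, small optimal sets for the perimeter are complements of strips [12], which again are not phase-invariant. Invariance has also been used to improve variance bounds [14] and dilation bounds for convex sets [15]. We are not aware of an earlier inequality that gives the converse below.

Our contributions, for white Gaussian signals and one-way communication, are as follows:

- *A converse for all schemes.* We give a non-asymptotic lower bound on the error probability. At fixed SNR and error probability, the scheme of [1] meets it to within a constant number of bits, uniformly in the delay spread and the number of antennas.
- *The cost of noncoherence.* We determine the optimal message length up to $O(1)$. An unknown phase appears in the third-order term, and an unknown unitary matrix of large enough dimension changes the first-order term.
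- *Isoperimetry under unitary invariance.* We prove that cylinders are extremal for perimeter and noise stability among invariant sets of measure at most $1/2$, up to a rescaling of measure by a factor of at most two.

## 2. Problem Formulation

Fix an integer $p\ge1$ and $\rho\in(0,1)$. Let $\bar\rho\triangleq\sqrt{1-\rho^2}$ and $\mathsf{SNR}\triangleq\rho^2/\bar\rho^2$. The sensors observe

$$
\begin{aligned}
&\mathsf x[n]\in\mathbb C^p, &&\text{(encoder)}\\
&\mathsf y[n]=\rho\,U\mathsf x[n-\mathsf d]+\bar\rho\,\mathsf z[n]\in\mathbb C^p, &&\text{(decoder)}
\end{aligned}\tag{1}
$$

where

- $\mathsf x[n]$ and $\mathsf z[n]$ are independent iid sequences of standard circular complex normal vectors;
- $\mathsf d$ is independent of them and uniform on $\mathcal D=\{-d_m,\dots,d_m\}$, with $M\triangleq2d_m+1\ge3$; and
- $U$ is a deterministic, unknown $p\times p$ unitary matrix.

For $p=1$ we have $U=e^{\jmath\theta}$, and (1) is the model of [1]. The case $p=2$ describes dual-polarized sensors with an unknown polarization rotation.

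In a *$k$-bit scheme*, the encoder maps finitely many of its samples to one of $N\triangleq2^k$ messages, where $k\geq1$. The decoder maps the message and finitely many of its own samples to an estimate $\widehat{\mathsf d}$. The windows may be arbitrarily long, and both sides may know $\rho$ and share randomness. The risk is

$$P_e\triangleq\sup_U\mathbb P(\widehat{\mathsf d}\ne\mathsf d).$$

For $\epsilon\in(0,1)$, let $k^*$ be the least $k$ for which some scheme has $P_e\le\epsilon$.

Logarithms are natural unless marked, and $Q$ is the standard normal tail function. Constants in $O(\cdot)$ and $\asymp$ depend only on $\rho$ and $\epsilon$, unless $p$ is declared fixed.

## 3. The Joint Compression-Estimation Scheme

We use the scheme of [1], with norms in place of magnitudes.

**Extremum encoding:** The encoder sends $\mathsf j\triangleq\arg\max_{0\le n<N}\|\mathsf x[n]\|$.

**Maximum-magnitude-index estimation (MMIE):** The decoder outputs $\arg\max_{\ell\in\mathcal D}\|\mathsf y[\mathsf j+\ell]\|$.

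Let $k_{\rm MMIE}$ be the least $k$ for which this scheme has $P_e\le\epsilon$.

It is convenient to measure the energy of a sample by its rarity. For $w\ge-p$, define

$$\Lambda(w)\triangleq-\log\mathbb P\big(\|\mathsf x[0]\|^2>p+w\big),\qquad\tau\triangleq\Lambda^{-1}.$$

We call $\Lambda(\|x\|^2-p)$ the *level* of $x\in\mathbb C^p$. Let $\mathsf s$ and $\mathsf t$ be the levels of $\mathsf x[0]$ and $\rho\mathsf x[0]+\bar\rho\mathsf z[0]$. They form an exchangeable pair of unit exponential variables. Put

$$G(s,t)\triangleq\mathbb P(\mathsf t\le t\mid\mathsf s=s).$$

This function is nondecreasing in $t$. It is nonincreasing in $s$, because a noncentral chi-square variable increases stochastically with its noncentrality.

## 4. Statistical Performance Analysis

Our first result bounds all schemes and the MMIE in terms of the same function.

**Theorem 1 (Error probability lower and upper bounds).** *Let $\mathsf e_i,\mathsf e_i'$ be independent unit exponential variables. For all $p$, $M$ and $k$, every $k$-bit scheme in model (1) satisfies*

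$$P_e\ \ge\ \mathbb E\,G\Big(\log\tfrac N2+\mathsf e_1,\ \log\tfrac M2\Big).\tag{2}$$

*The MMIE satisfies*

$$P_e\ \le\ \mathbb E\,G\Big(\max_{i\le N}\mathsf e_i,\ \max_{i\le M}\mathsf e_i'\Big).\tag{3}$$

In both bounds, the arguments of $G$ are typically within $O(1)$ of $(\log N,\log M)$. This leads to our main result.

**Theorem 2 (Optimality to within a constant).** *Fix $\rho,\epsilon\in(0,1)$. There is a constant $C=C(\rho,\epsilon)$ such that, for all $p$ and $M$,*

$$k^*\le k_{\rm MMIE}\le k^*+C.$$

*Moreover, let $t=\log M$ and*

$$\sigma^2\triangleq(1-\rho^4)p+2\bar\rho^2\tau(t),\qquad w_0\triangleq\frac{\tau(t)+\sigma Q^{-1}(\epsilon)}{\rho^2}.$$

*For $M\ge M_0(\rho,\epsilon)$ and all $p$, we have $k^*\log2=\Lambda(w_0)+O(1)$.*

**Corollary 1 (The cost of an unknown phase).** *For fixed $p$, $\rho$ and $\epsilon$, as $M\to\infty$,*

$$k^*\log2=\frac{\log M}{\rho^2}+\frac{\bar\rho\sqrt{2\log M}}{\rho^2}\,Q^{-1}(\epsilon)+\frac{p-1}{\mathsf{SNR}}\log\log M+O(1).\tag{4}$$

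*If $U$ is known, the same expansion holds with $-\frac12$ in place of $p-1$. Hence, not knowing $U$ costs*

$$\frac{2p-1}{2\,\mathsf{SNR}}\log_2\log M+O(1)\ \text{ bits}.$$

The factor $2p-1$ is the dimension of the sphere on which an unknown $U$ can place a given sample. The next corollary describes what happens when this dimension grows.

**Corollary 2 (Large arrays).** *Let $\psi(u)\triangleq u-\log(1+u)$, and let $u>0$ solve $p\,\psi(u)=\log M$. For fixed $\rho$ and $\epsilon$, as $M\to\infty$ and uniformly in $p$,*

$$\frac{k^*}{\log_2M}=(1+o(1))\,\frac{\psi(u/\rho^2)}{\psi(u)}.$$

*The ratio tends to $\rho^{-2}$ if $p/\log M\to0$, and to $\rho^{-4}$ if $p/\log M\to\infty$.*

For example, at $0$ dB the asymptotic cost per bit of delay rises from $2$ to $4$. It is about $2.94$ when $p\approx3.26\log M$.

The proof of (3) also applies when $U$ is replaced by an arbitrary deterministic sequence $U[n]$. Therefore, once the phase is unknown, arbitrary phase drift, including a carrier frequency offset, costs at most $C$ further bits.

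The converse is driven by the following geometric result. Identify $\mathbb C^{p\times L}$ with $\mathbb R^{2pL}$, and let $\gamma$ be the standard real Gaussian measure. Let $\operatorname{Per}(E)$ be the integral of its density over the reduced boundary of $E$. A set or function is *invariant* if it is unchanged by $x\mapsto Ux$ for all unitary $U$. Write $T_\rho f(x)=\int f(\rho x+\bar\rho z)\,d\gamma(z)$.

Put $q\triangleq2p-1$. Let $g(r)\propto r^qe^{-r^2/2}$ be the chi density with $2p$ degrees of freedom, and let $\bar F$ be its tail. With $x_1$ the first column of $x$, the set $\{\|x_1\|>r\}$ has measure $\bar F(r)$ and perimeter $g(r)$. The profile and the noise stability of these cylindrical sets are

$$I(\bar F(r))\triangleq g(r),\qquad J_\rho(a,b)\triangleq\mathbb P(\mathsf s>-\log a,\ \mathsf t>-\log b).$$

**Theorem 3 (Invariant isoperimetry and noise stability).** *Let $p,L\ge1$ and $\kappa\triangleq2\bar F(\sqrt q)\le2$.*

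*(i) Every invariant Borel set $E$ with $v=\gamma(E)\le\frac12$ satisfies*

$$\operatorname{Per}(E)\ge I(\kappa v)/\kappa\ge I(2v)/2.$$

*(ii) Let $f,\tilde f$ take values in $[0,1]$ and have means $a,b\le\frac12$. If $f$ is invariant, then*

$$\int\tilde f\,T_\rho f\,d\gamma\le\tfrac12J_\rho(2a,2b).$$

Cylinders attain $I(v)$ and $J_\rho(a,b)$, so only the constants $\kappa$ and $2$ could be improved. Note that $\kappa\to1$ as $p\to\infty$. Theorem 3 is proved in Section 5.

### 4.1. Proof of Theorem 1

Define $\Gamma(a,b)=\frac12J_\rho(2a,2b)$ for $a,b\le\frac12$, and $\Gamma(a,b)=\min(a,b)$ otherwise. By Theorem 3(ii) and the trivial bound, $\int\tilde fT_\rho f\,d\gamma\le\Gamma(a,b)$ for all $a,b\in[0,1]$.

The function $J_\rho$ is symmetric, and $\partial_aJ_\rho(a,b)=1-G(-\log a,-\log b)$ is nonnegative and nonincreasing in $a$. Since also $J_\rho(1,b)=b$, the function $\Gamma$ is symmetric and concave in each variable separately.

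For (2), draw $U$ from Haar measure. The resulting average error is at most $P_e$. By conditioning on the randomness of the scheme, it suffices to bound this average for deterministic schemes.

Choose a finite index set $W$ that contains the encoder's window, and such that $W+d$ contains the decoder's window for every $d\in\mathcal D$. Put $x=\sqrt2(\mathsf x[n])_{n\in W}$. Given $\mathsf d=d$,

$$\sqrt2\,(\mathsf y[n+d])_{n\in W}=U(\rho x+\bar\rho z),$$

where $x,z\sim\gamma$ and $U$ are independent.

Let $E_m$ be the set of $x$ encoded as $m$, and let $a_m=\gamma(E_m)$. Let $f_{m,d}(y)$ be the probability over $U$ that the decoder outputs $d$ when it receives $m$ and $\sqrt2(\mathsf y[n+d])_{n\in W}=Uy$. This function is invariant. Its mean $b_{m,d}$ is the probability of output $d$ given message $m$ and a white input, so $\sum_db_{m,d}=1$. Therefore,

$$
1-P_e\le\frac1M\sum_{m,d}\int_{E_m}T_\rho f_{m,d}\,d\gamma
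\overset{(a)}{\le}\frac1M\sum_{m,d}\Gamma(a_m,b_{m,d})
\overset{(b)}{\le}N\,\Gamma\Big(\frac1N,\frac1M\Big),
$$

where (a) is Theorem 3(ii), and (b) is Jensen's inequality, first in $d$ and then in $m$. The last expression equals $\mathbb P(\mathsf t>\log\frac M2\mid\mathsf s>\log\frac N2)$. Memorylessness of $\mathsf s$ gives (2).

For (3), condition on $\mathsf d$, $\mathsf j$ and $\mathsf x[\mathsf j]$. The remaining samples of $\mathsf x$ are independent, and each is either unconditioned or conditioned to have norm below $\|\mathsf x[\mathsf j]\|$. Hence the $M$ levels compared by the decoder are conditionally independent.

The level at the true lag has distribution function $G(s,\cdot)$, where $s$ is the level of $\mathsf x[\mathsf j]$. By monotonicity of $G$, each other level is stochastically dominated by a unit exponential. Finally, $s$ is distributed as $\max_{i\le N}\mathsf e_i$. ∎

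### 4.2. Proofs of Theorem 2 and the Corollaries

We need two lemmas, both uniform in $p$.

**Lemma 1.** *For $w\ge\sqrt p$,*

$$\Lambda'(w)\asymp\frac w{p+w},\qquad\Lambda(w)=p\,\psi(w/p)+\log\frac w{\sqrt p}+O(1).\tag{5}$$

*As $\Lambda(w)\to\infty$, we have $w/\sqrt p\to\infty$ and $\Lambda(w)=(1+o(1))\,p\,\psi(w/p)\asymp w^2/(p+w)$.*

**Lemma 2.** *Let $t=\log M$ be sufficiently large and $s_0\triangleq\Lambda(w_0)$. Then $s_0\asymp t$, and for $|\alpha|,|\beta|\le t^{1/4}$,*

$$\sqrt t\,\big[\epsilon-G(s_0+\alpha,t+\beta)\big]=c_1\alpha-c_2\beta+O(1).\tag{6}$$

*Here $c_1,c_2$ may vary with the parameters, but lie between two positive constants depending only on $\rho$ and $\epsilon$.*

**Proof of Lemma 1.** The energy $\|\mathsf x[0]\|^2$ has the gamma distribution with shape $p$, so

$$\frac1{\Lambda'(w)}=\int_0^\infty\Big(1+\frac y{p+w}\Big)^{p-1}e^{-y}\,dy.$$

The inequality $1+x\le e^x$ bounds the integral by $(p+w)/w$. The inequality $\log(1+x)\ge x-x^2/2$ shows that the integrand is at least $e^{-5/2}$ for $y\le(p+w)/w$. This proves the first estimate.

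By Stirling's formula, the gamma density at $p+w$ is of order $\sqrt p\,(p+w)^{-1}e^{-p\psi(w/p)}$. Dividing by $\Lambda'(w)$ gives the second estimate.

For the last claims, note that $\Lambda(\sqrt p)=O(1)$ and $p\,\psi(w/p)\asymp w^2/(p+w)$. The latter quantity lies between $w/(2\sqrt p)$ and $w^2/p$. ∎

**Proof of Lemma 2.** We have $\sigma^2\asymp p+\tau(t)$. Lemma 1 then gives $\tau(t)\asymp\sigma\sqrt t$ and $1/\sigma=O(t^{-1/2})$. Thus

$$w_0=\rho^{-2}\tau(t)\big(1+O(t^{-1/2})\big),\tag{7}$$

and $s_0\asymp t$. On the interval $[\tau(t)/2,\,2\tau(t)/\rho^2]$ we have $\Lambda'\asymp\sqrt t/\sigma$. Consequently,

$$w\triangleq\tau(s_0+\alpha)=w_0+c_1'\alpha\sigma/\sqrt t,\qquad\tau(t+\beta)=\tau(t)+c_2'\beta\sigma/\sqrt t,$$

with $c_1',c_2'\asymp1$.

Given $\|\mathsf x[0]\|^2=p+w$, the variable $\mathsf Y=\|\rho\mathsf x[0]+\bar\rho\mathsf z[0]\|^2$ has mean $p+\rho^2w$ and variance

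$$(1-\rho^4)p+2\bar\rho^2\rho^2w=\sigma^2+O(\sigma).$$

Also, $\mathsf Y/\bar\rho^2$ is a gamma variable with random shape $p+\operatorname{Poisson}(\mathsf{SNR}\,(p+w))$. It is therefore a sum of $\lceil p+w\rceil\asymp\sigma^2$ iid variables of the same type. Each has variance at least $\mathsf{SNR}$ and a bounded third moment. The Berry–Esseen theorem yields

$$G(s_0+\alpha,t+\beta)=Q\Big(Q^{-1}(\epsilon)+\frac{\rho^2c_1'\alpha-c_2'\beta}{\sqrt t}\Big)+O(1/\sigma).$$

The mean value theorem gives (6). ∎

**Proof of Theorem 2.** Write $k\log2=s_0+\Delta$, with $|\Delta|\le t^{1/4}/2$. In each of (2) and (3), the arguments of $G$ have the form $(s_0+\Delta+\mathsf a,\ t+\mathsf b)$, where $\mathsf a$ and $\mathsf b$ have uniformly exponential tails. For (3), this follows from

$$\mathbb P\Big(\big|\max_{i\le N}\mathsf e_i-\log N\big|>y\Big)\le2e^{-y}.$$

The event $\max(|\mathsf a|,|\mathsf b|)>t^{1/4}/2$ has probability $o(t^{-1/2})$. Outside it, Lemma 2 applies. Thus, for some $c>0$, both right-hand sides in Theorem 1 are

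- at most $\epsilon-(c\Delta-O(1))/\sqrt t$ when $\Delta>0$; and
- at least $\epsilon+(c|\Delta|-O(1))/\sqrt t$ when $\Delta<0$.

Take $|\Delta|$ to be a sufficiently large constant, up to rounding, and then choose $M_0$. Since (2) is monotone in $k$, we obtain

$$s_0-O(1)\le k^*\log2\le k_{\rm MMIE}\log2\le s_0+O(1).$$

For $M<M_0$, the bound (3) is at most its value at $M_0$. There $s_0\asymp\log M_0$, so $k_{\rm MMIE}=O(1)$ uniformly in $p$. ∎

**Proof of Corollary 1.** For fixed $p$, (5) gives $\Lambda(w)=w-(p-1)\log w+O(1)$. Hence $\tau(t)=t+(p-1)\log t+O(1)$ and $\sigma=\bar\rho\sqrt{2t}+o(1)$. Substituting into $\Lambda(w_0)$ and using $\rho^{-2}-1=1/\mathsf{SNR}$ gives (4).

If $U$ is known, the decoder can undo it. Redefine the level of a sample as $-\log Q(\sqrt2\,\Re x_1)$, where $x_1$ is its first coordinate, and let both sides maximize this level. Borell's theorem [10] states that $\int\tilde fT_\rho f\,d\gamma\le J_\rho(a,b)$ for all $[0,1]$-valued functions with means $a,b$, when $J_\rho$ is defined from these levels. Section 4.1 therefore applies, without the factors of two.

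Now $G(s,t)=Q\big((\rho\tau_0(s)-\tau_0(t))/\bar\rho\big)$, where $\tau_0(s)=Q^{-1}(e^{-s})$. For large $s$, we have $\tau_0'(s)\asymp s^{-1/2}$ and $\tau_0(s)^2=2s-\log s+O(1)$. So (6) holds with $s_0$ defined by $\rho\tau_0(s_0)=\tau_0(t)+\bar\rho Q^{-1}(\epsilon)$. Squaring this equation gives the stated expansion. ∎

**Proof of Corollary 2.** We have $1\le u\psi'(u)/\psi(u)\le2$, so $\psi$ and its inverse preserve asymptotic equivalence uniformly. Lemma 1 gives $\tau(t)=(1+o(1))pu$. Together with (7), it then gives $\Lambda(w_0)=(1+o(1))\,p\,\psi(u/\rho^2)$. The two limits follow from $\psi(u)\sim u$ at infinity and $\psi(u)\sim u^2/2$ at zero. ∎

## 5. Isoperimetry Under Unitary Invariance

We prove Theorem 3(i) by showing that a counterexample would have contradictory curvature bounds. Minimality bounds its mean squared curvature from above, by the second-variation method of [17, 18], applied to a penalized functional as in [16]. The new ingredient is an integral identity by which invariance bounds the same quantity from below. Part (ii) then follows by parabolic comparison, in the manner of [10, 20].

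Throughout, $n=2pL$, inner products are real, and operators on $\mathbb R^n$ carry the Hilbert–Schmidt norm.

### 5.1. An Algebraic Lemma

Let $\mathcal B$ be an orthogonal basis of the skew-Hermitian $p\times p$ matrices, normalized by $\operatorname{tr}(\xi^*\xi)=2$. Each $\xi$ acts on $\mathbb C^{p\times L}$ by left multiplication, as a real antisymmetric operator. For an expression $\Phi$ quadratic in $\xi$, define the signed sum

$$\sum\nolimits^*\Phi(\xi)\triangleq\sum_{\xi\in\mathcal B}\Phi(\xi)-\Phi(\jmath\,\mathrm{Id}).$$

It does not depend on the choice of $\mathcal B$. The subtracted term is what makes the next lemma exact for cylinders.

Writing $\xi=\jmath H$, we have the completeness relation

$$\sum_{\mathcal B}H_{ab}H_{cd}=2\delta_{ad}\delta_{bc}.\tag{8}$$

In particular, $\sum^*\xi^\top\xi=\sum^*\xi\xi^\top=q\,\mathrm{Id}$.

**Lemma 3.** *Let $\nu\in\mathbb R^n$ be a unit vector, and let $A$ be symmetric with $A\nu=0$. Then*

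$$\Big|\sum\nolimits^*\langle A\xi\nu,\xi\nu\rangle\Big|\le\sqrt q\,\|A\|,\tag{9}$$

$$\sum\nolimits^*\big[\operatorname{tr}(\xi^\top A\xi A)+\|A\xi\nu\|^2\big]\le q\|A\|^2.\tag{10}$$

**Proof.** Put $P=\mathrm{Id}-\nu\nu^\top$ and $\Omega=\sum^*(\xi\nu)(\xi\nu)^\top$. After a unitary change of basis in $\mathbb C^p$, the rows of $\nu$ are orthogonal, with squared norms $s_a$ summing to one. With $E_{ab}$ the matrix units, use the basis

$$E_{ab}-E_{ba},\quad\jmath(E_{ab}+E_{ba})\quad(a<b),\qquad\sqrt2\,\jmath E_{aa}.$$

The resulting vectors $\xi\nu$ are mutually orthogonal. The off-diagonal generators give $\Omega$ the eigenvalue $s_a+s_b\le1$ twice for each pair $a<b$. The remaining block is $2\operatorname{diag}(s)-\sqrt s\sqrt s^{\,\top}$, whose squared norm is $4\sum s_a^2-4\sum s_a^2+1=1$. Since $\Omega\nu=0$, we conclude that

$$\Omega\preceq P,\qquad\|\Omega\|^2\le1+2\sum_{a<b}(s_a+s_b)=q.$$

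The Cauchy–Schwarz inequality gives (9).

For (10), let $C_\xi=P[\xi,A]P$, where $[\xi,A]=\xi A-A\xi$. Expanding the square gives

$$\tfrac12\|C_\xi\|^2=\|A\xi\|^2-\|A\xi\nu\|^2-\operatorname{tr}(\xi^\top A\xi A).$$

Thus (10) is equivalent to $\sum^*\|C_\xi\|^2\ge0$. For $p=1$, the signed sum is the single term $\|C_\jmath\|^2$. For $p=2$, we may include $\jmath\,\mathrm{Id}$ in $\mathcal B$, which cancels the negative term.

Now let $p\ge3$. Let $\Pi$ be the orthogonal projection onto the operators that commute with all unitary $U$. Put $B=(\mathrm{Id}-\Pi)(A+c\nu\nu^\top)$, a symmetric operator. Since $\nu\nu^\top$ does not commute with $\jmath$, we can choose $c$ so that $\langle B\nu,\nu\rangle=0$.

We have $[\xi,B]=[\xi,A+c\nu\nu^\top]$. Hence $C_\xi=P[\xi,B]P$ and $\langle[\xi,B]\nu,\nu\rangle=0$, so that

$$\tfrac12\|C_\xi\|^2=\tfrac12\|[\xi,B]\|^2-\|[\xi,B]\nu\|^2.$$

Set $B_0=PBP$, $R=\sum^*\xi^\top B\xi$, and

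$$m=\|BP\|^2=\|B\|^2-\|B\nu\|^2=\tfrac12\big(\|B\|^2+\|B_0\|^2\big).$$

Expanding both squares and using $B=B_0+(B\nu)\nu^\top+\nu(B\nu)^\top$, we get

$$
\begin{aligned}
\tfrac12\sum\nolimits^*\|C_\xi\|^2&=q\|B\|^2-\langle R,B\rangle-q\|B\nu\|^2-\langle B^2,\Omega\rangle+2\langle R\nu,B\nu\rangle\\
&=qm-\langle B^2,\Omega\rangle-\langle R,B_0\rangle.
\end{aligned}\tag{11}
$$

Here $\langle B^2,\Omega\rangle\le m$, because $\Omega\preceq P$.

To bound $R$, split $B$ into its orthogonal complex-linear and antilinear parts. These are sums of maps $x\mapsto KxK'$ and $x\mapsto K\bar xK'$, respectively. By (8), the operation $B\mapsto\sum_{\mathcal B}\xi^\top B\xi$ acts as follows.

- In the complex-linear part it replaces $K$ by $2(\operatorname{tr}K)\mathrm{Id}$. The result is $2p\,\Pi B=0$.
- In the antilinear part it replaces $K$ by $-2K^\top$, which is twice an isometry.

The subtracted term has norm $\|B\|$. Thus $\|R\|\le3\|B\|$, and $\langle R,B_0\rangle\le3\|B\|\|B_0\|\le3m$. So (11) is at least $(q-4)m$, which is nonnegative because $q\ge5$. ∎

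### 5.2. Proof of Theorem 3(i)

Differentiating $I(\bar F(r))=g(r)$ gives $I'=r-q/r$ and $-II''=1+q/r^2$. Thus $I$ is concave with $I(0)=0$, which gives the second inequality in (i).

Define $I_0(v)=I(\kappa\min(v,1-v))/\kappa$. Our choice of $\kappa$ makes $I_0'(\frac12)=0$, so $I_0$ is $C^2$ on $(0,1)$. If $r\ge\sqrt q$ satisfies $\bar F(r)=\kappa\min(v,1-v)$, then

$$|I_0'(v)|=r-\frac qr,\qquad-I_0(v)I_0''(v)=1+\frac q{r^2}.\tag{12}$$

Suppose that $\mathcal F(E)=\operatorname{Per}(E)-I_0(\gamma(E))$ is negative for some invariant set. Sets of bounded Gaussian perimeter are precompact in $L^1(\gamma)$, and perimeter is lower semicontinuous. Hence $\mathcal F$ has a minimizer $E$ among invariant sets. It satisfies $v=\gamma(E)\in(0,1)$ and $0<\operatorname{Per}(E)<I_0(v)$. Let $r$ correspond to this $v$, and put $h=I_0'(v)$.

**Step 1: Regularity.** Since $I_0$ is bounded and is differentiable at $v$, there is a finite $\lambda$ such that

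$$\operatorname{Per}(E)\le\operatorname{Per}(F)+\lambda\gamma(E\triangle F)\tag{13}$$

for all invariant $F$.

In fact, (13) holds for every $F$. Let $\phi=\int\mathbb 1_{UF}\,dU$ be the Haar average, whose superlevel sets are invariant. The coarea formula and convexity of total variation give $\int_0^1\operatorname{Per}(\{\phi>c\})\,dc\le\operatorname{Per}(F)$. Invariance of $E$ gives $\int_0^1\gamma(E\triangle\{\phi>c\})\,dc=\gamma(E\triangle F)$. It remains to apply (13) to these level sets and integrate.

We use the standard regularity theorem for sets satisfying (13); see [16, proof of Prop. 2]. For a suitable representative of $E$, it states that:

- the reduced boundary $\Sigma$ is a $C^{1,\alpha}$ hypersurface, relatively open in $\partial E$;
- its area in balls of radius $\delta\le1$ is $O(\delta^{n-1})$, locally uniformly; and
- $\partial E\setminus\Sigma$ is empty if $n<8$, and has Hausdorff dimension at most $n-8$ otherwise.

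The hypersurface $\Sigma$ is invariant. Let $\nu$ be its outer normal and $\mu$ its Gaussian surface measure.

The first variation of $\mathcal F$ along a smooth compactly supported field $\zeta$ is linear in $\zeta$, and is unchanged when $\zeta$ is replaced by $U^*\zeta(U\cdot)$. We may therefore replace $\zeta$ by its Haar average, whose flow preserves invariance. By minimality, the variation vanishes:

$$\int\big(\operatorname{div}_\Sigma\zeta-\langle x,\zeta\rangle\big)\,d\mu=h\int\langle\zeta,\nu\rangle\,d\mu.\tag{14}$$

Elliptic regularity now makes $\Sigma$ smooth. Let $b$ be the signed distance near $\Sigma$, so that $\nu=\nabla b$. The shape operator is $A=\nabla^2b$.

**Step 2: An upper bound on curvature.** There are invariant $f_i\in C_c^\infty(\Sigma)$ with $0\le f_i\le1$, such that $f_i\to1$ in $L^2(\mu)$ and $\int\|\nabla f_i\|^2d\mu\to0$.

To construct them, start from a cutoff supported in a large ball, with small gradient. Cover the singular points in its support by finitely many balls with $\sum\delta_j^{n-3}$ arbitrarily small. Cutting off around these balls costs $O(\sum\delta_j^{n-3})$ in Dirichlet energy, by the area bound. Finally, smooth the function and average it over $U$, which does not increase the energy.

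Move $\Sigma$ with normal speed $f_i$. This preserves invariance, and the volume has derivative $\int f_i\,d\mu$. By [19, Prop. 3.6], the second variation of $\operatorname{Per}-h\gamma$ is the first integral below. Minimality gives

$$0\le\int\big(\|\nabla f_i\|^2-(1+\|A\|^2)f_i^2\big)\,d\mu-I_0''(v)\Big(\int f_i\,d\mu\Big)^2.$$

Let $\bar a^2=\mu(\Sigma)^{-1}\int\|A\|^2d\mu$. By Fatou's lemma and (12),

$$1+\bar a^2\le-I_0''(v)\operatorname{Per}(E)<1+q/r^2.$$

Therefore,

$$\bar a<\sqrt q/r.\tag{15}$$

**Step 3: A lower bound on curvature.** Invariance of $b$ gives $\langle\nabla b,\xi x\rangle=0$. Differentiating this gives $A\xi x=\xi\nu$. Differentiating $\|\nabla b\|^2=1$ gives $A\nu=0$ and $\partial_\nu A=-A^2$.

Consider the field $\zeta_\xi=\xi^\top A\xi\nu$. Its full divergence is $\operatorname{tr}(\xi^\top A\xi A)$, since the term with third derivatives of $b$ vanishes by antisymmetry of $\xi$. Also, $\langle\partial_\nu\zeta_\xi,\nu\rangle=-\|A\xi\nu\|^2$. Hence

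$$\operatorname{div}_\Sigma\zeta_\xi=\operatorname{tr}(\xi^\top A\xi A)+\|A\xi\nu\|^2,\qquad\langle x,\zeta_\xi\rangle=\|\xi\nu\|^2.$$

Apply (14) to $f_i\zeta_\xi$ and let $i\to\infty$. The term containing $\nabla f_i$ vanishes in the limit because $\|A\|\in L^2(\mu)$. We obtain the identity

$$\int\|\xi\nu\|^2d\mu=\int\Big[\operatorname{tr}(\xi^\top A\xi A)+\|A\xi\nu\|^2-h\langle A\xi\nu,\xi\nu\rangle\Big]d\mu.$$

Taking the signed sum and dividing by $\mu(\Sigma)$,

$$q\overset{(a)}{\le}q\bar a^2+|h|\sqrt q\,\bar a\overset{(b)}{<}\frac{q^2}{r^2}+\Big(r-\frac qr\Big)\frac qr=q,$$

where (a) uses Lemma 3 and the Cauchy–Schwarz inequality, and (b) uses (12) and (15). This is a contradiction. ∎

### 5.3. Proof of Theorem 3(ii)

The case $a=0$ is trivial, so let $a>0$. In this subsection $t$ denotes time. The function $u_t=T_{e^{-t}}f$ is invariant. For $t>0$ it is real analytic and solves $\partial_tu_t=\mathcal Lu_t$ in $L^2(\gamma)$, where $\mathcal L=\Delta-\langle x,\nabla\rangle$.

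For $s\in[0,\frac12]$, define the continuous functions

$$K(t,s)=\sup\Big\{\int\tilde fu_t\,d\gamma:\ 0\le\tilde f\le1,\ \int\tilde f\,d\gamma=s\Big\},\qquad K_0(t,s)=\tfrac12J_{e^{-t}}(2a,2s).$$

We must show that $K\le K_0$. This holds at $t=0$, at $s=0$ and at $s=\frac12$, since $K_0=\min(a,s)$ there.

Let $\omega(t,r)$ be the evolution of the indicator of the set $\{\|x_1\|>r_0\}$ of measure $2a$, written as a function of $r=\|x_1\|$. It solves $\partial_t\omega=(g\omega')'/g$, and $J_{e^{-t}}(2a,\bar F(r))=\int_r^\infty\omega g$. Differentiating gives

$$\partial_tK_0=I_1(s)^2\,\partial_s^2K_0,\qquad I_1(s)\triangleq I(2s)/2.\tag{16}$$

Suppose that $K\le K_0$ fails. Then, for some $\delta>0$ and some bounded time interval, $K-K_0-\delta t$ has a positive maximum at a point $(t_*,s_*)$ with $t_*>0$ and $0<s_*<\frac12$.

Write $u=u_{t_*}$. This function is not constant, since otherwise $K=as\le K_0$ by concavity of $K_0$ in $s$. By analyticity, its level sets are null. Its decreasing rearrangement $u^*$ is therefore continuous and strictly decreasing, and $K(t_*,s)=\int_0^su^*$.

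Let $E=\{u>u^*(s_*)\}$. We have $K(t,s_*)\ge\int_Eu_t\,d\gamma$, with equality at $t_*$. Maximality in $t$ thus gives

$$\int_E\mathcal Lu\,d\gamma\ge\partial_tK_0(t_*,s_*)+\delta.\tag{17}$$

Put $\lambda=-\partial_s^2K_0(t_*,s_*)$ and $D_\eta=u^*(s_*-\eta)-u^*(s_*+\eta)$. Maximality in $s$, applied to symmetric second differences, gives $\int_0^\eta D_y\,dy\ge\lambda\eta^2-o(\eta^2)$. Hence $\limsup_{\eta\to0}D_\eta/(2\eta)\ge\lambda$.

Let $\chi_\eta=\min\{1,(u-u^*(s_*+\eta))_+/D_\eta\}$. The layer $V=\{0<\chi_\eta<1\}$ has measure $2\eta$, and

$$-\int\chi_\eta\mathcal Lu\,d\gamma\overset{(a)}{=}\frac1{D_\eta}\int_V\|\nabla u\|^2d\gamma\overset{(b)}{\ge}\frac{\big(\int_V\|\nabla u\|\,d\gamma\big)^2}{2\eta D_\eta}\overset{(c)}{\ge}\frac{D_\eta}{2\eta}\min_{|s-s_*|\le\eta}I_1(s)^2.$$

Here (a) is integration by parts and (b) is the Cauchy–Schwarz inequality. Step (c) is the coarea formula, with part (i) applied to the invariant superlevel sets of $u$.

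As $\eta\to0$, $\chi_\eta\to\mathbb 1_E$ boundedly almost everywhere. By (16),

$$\int_E\mathcal Lu\,d\gamma\le-\lambda I_1(s_*)^2=\partial_tK_0(t_*,s_*).$$

This contradicts (17). ∎

## 6. Concluding Remarks

For one-way TDE with white Gaussian signals, at fixed finite SNR and fixed error probability, only a bounded number of bits can be gained over the scheme of [1]. This is so even though that scheme uses neither the phases nor the SNR, and even when competing schemes have arbitrarily long windows.

We have not made $C(\rho,\epsilon)$ explicit. Theorem 2 also makes no claim about the regime $\epsilon\to0$, so it does not say that the error exponent of [1] is optimal for a fixed delay spread. Two further questions remain: whether $\kappa$ can be replaced by $1$ for sets of small measure, and whether two-way communication can reduce the cost $\rho^{-4}\log_2M$ for large arrays.
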